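\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{thm-restate}
\usepackage{hyperref}
\usepackage[hmargin=2.5cm,vmargin=3cm]{geometry}

\newcommand{\ICFD}{\textsf{ICFD}\xspace}
\newcommand{\PROP}{\textsf{PROP}\xspace}
\newcommand{\EF}{\textsf{EF}\xspace}
\newcommand{\EFO}{\textsf{EF1}\xspace}
\newcommand{\EFX}{\textsf{EFX}\xspace}
\newcommand{\FPT}{\textsf{FPT}\xspace}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{When Can a Connected Fair Allocation Be Shrunk?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

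\begin{abstract}
In \textsc{Incomplete Connected Fair Division} (\ICFD), introduced by Gahlawat and Zehavi, exactly $p$ vertices of a graph must be divided fairly among $n$ agents, in nonempty connected bundles. We ask whether a fair allocation of $p>n$ items implies one of $p-1$ items.

For \EFX and monotone valuations, the answer is yes on every graph. For the weaker notion \EFO, the answer is yes for two agents and for identical valuations, but it can be no for three agents of two types. For every $n$, we determine by forbidden induced subgraphs the graph classes on which the answer for \EFO is yes, among classes closed under taking connected induced subgraphs and attaching leaves. For $n\geq5$, these are exactly the classes of chordal graphs.

As a consequence, we solve \EFO-\ICFD deterministically in time $2^{\Oh(p-n)}|I|^{\Oh(1)}$ on all graphs, for additive valuations, whenever there are two agents or the valuations are identical. The exponent is optimal under ETH, up to a constant factor. In contrast, \EFX-\ICFD is W[1]-hard parameterized by $p$ already for two identical agents on a tree.
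\end{abstract}

\section{Introduction}
When indivisible items are related by adjacency, as offices or plots of land are, each agent should receive a connected bundle. Bouveret et al.~\cite{Bouveret} modeled this by placing the items on the vertices of a graph. Gahlawat and Zehavi~\cite{GZ} added a quota: their problem $\varphi$-\ICFD asks for an allocation of exactly $p$ items that satisfies a fairness notion $\varphi$. They showed that the problem has a randomized \FPT algorithm parameterized by $p$ for proportionality (\PROP). They also showed that it is W[1]-hard for envy-freeness (\EF) and for its relaxations up to one item (\EFO) and up to any item (\EFX). In both relaxations, the item that is disregarded must not disconnect its bundle.

We study how the answer depends on the quota. Fix the graph and the valuations, and call $p$ \emph{$\varphi$-feasible} if some $\varphi$ allocation has exactly $p$ items. For \PROP, feasibility is closed upwards~\cite{GZ}. For \EFO and \EFX, the smallest quota $p=n$ is always feasible, so the natural question points the other way.
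\begin{quote}
\emph{If $p>n$ items can be allocated fairly, can $p-1$ items be allocated fairly?}
\end{quote}
Simply taking an item back does not work. Let each of two agents own half of a four-vertex path, and value her own items at $1$ each and the other two at $2$ each. This allocation is \EFX, but whoever loses an item envies the other agent by more than one item. We therefore allow bundles to change hands. An allocation $\Pi$ \emph{shrinks to} an allocation $\Pi'$ if $\Pi'$ arises from $\Pi$ by deleting one item and permuting the bundles among the agents.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{6.6cm}|p{5.2cm}|}
\hline
\textbf{Fairness} & \textbf{Feasible quotas} & \textbf{Parameter $p$, for two agents or identical valuations}\\ \hline
\PROP & closed upwards \cite{GZ} & randomized \FPT \cite{GZ}\\ \hline
\EF & arbitrary above $2$ [Remark~\ref{R:EF}] & W[1]-hard \cite{GZ}\\ \hline
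\EFO & an interval in the cases of Theorem~\ref{th:EFO}; gaps in general [Theorems~\ref{th:Gap} and~\ref{th:Any}] & \FPT [Theorem~\ref{th:FPT}]\\ \hline
\EFX & always an interval [Theorem~\ref{th:EFX}] & W[1]-hard [Theorem~\ref{th:Hard}]\\ \hline
\end{tabular}
\caption{The dependence of \ICFD on the quota.}\label{T:summary}
\end{table}

\smallskip
\noindent\textbf{Our Contribution.}
Table~\ref{T:summary} lists the results. For \EFX, the question has a positive answer on every graph.

\begin{restatable}{theorem}{ThEFX}\label{th:EFX}
For monotone valuations on any graph, every \EFX allocation of size $p>n$ shrinks to an \EFX allocation of size $p-1$.
\end{restatable}

Although \EFO is the weaker requirement, it behaves less well. A \emph{sail} is a graph that consists of an induced path $q_1\dots q_r$, with $r\geq3$, and one further vertex, the \emph{apex}. The apex is adjacent to $q_1$ and $q_r$, and to neither $q_2$ nor $q_{r-1}$; its other adjacencies are arbitrary. A \emph{hole} is an induced cycle on at least four vertices. We define the following families.
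\begin{itemize}
\item $\F_3$ consists of the sails with at least six vertices whose apex has degree at most three. These are the holes of length at least six and the graphs formed by gluing two holes along an edge.
\item $\F_4$ consists of the sails with at least five vertices.
\item $\F_n$, for $n\geq5$, consists of all holes.
\end{itemize}

\begin{restatable}{theorem}{ThEFO}\label{th:EFO}
Let the valuations be monotone. Suppose that $n\leq2$, or that the valuations are identical, or that $n\geq3$ and $G$ has no induced subgraph in $\F_n$. Then every \EFO allocation of size $p>n$ shrinks to an \EFO allocation of size $p-1$.
\end{restatable}

In particular, on trees and on all other chordal graphs, the \EFO-feasible quotas form an interval for any number of agents. Next, we show that every excluded graph does cause a gap.

\begin{restatable}{theorem}{ThGap}\label{th:Gap}
Let $n\geq3$ and $F\in\F_n$. There are a graph $G$ on $m>n+1$ vertices, obtained from $F$ by repeatedly attaching leaves, and $n$ additive valuations on $G$, such that $m$ is \EFO-feasible and $m-1$ is not. For $n=3$, two of the valuations are equal.
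\end{restatable}

Consider a class of connected graphs that is closed under taking connected induced subgraphs and under attaching leaves, and let $n\geq3$. By Theorems~\ref{th:EFO} and~\ref{th:Gap}, the \EFO-feasible quotas for $n$ agents always form an interval on this class if and only if the class contains no member of $\F_n$. The condition thus tightens from two agents to five, and then stays the same.

With more agents, a single hole allows every pattern of gaps above a fixed size.

\begin{restatable}{theorem}{ThAny}\label{th:Any}
Let $H$ be a connected non-chordal graph on $h$ vertices, and let $S$ be a finite set of integers greater than $2h+4$. There are a graph, obtained by joining the center of a star to one vertex of $H$, and $h+3$ additive valuations on it, for which the \EFO-feasible quotas greater than $2h+4$ are exactly the members of $S$.
\end{restatable}

Shrinking also has an algorithmic use, since it lets an algorithm overshoot the quota. This removes the subset-sum difficulty behind the hardness results of~\cite{GZ} in two cases. Below, $|I|$ is the input length, and valuations are additive and written in binary.

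\begin{restatable}{theorem}{ThFPT}\label{th:FPT}
If there are two agents, or if the valuations are identical, then \EFO-\ICFD can be solved deterministically in time $2^{\Oh(p-n)}|I|^{\Oh(1)}$ on every graph.
\end{restatable}

The parameter $p-n$ counts only the items beyond the one that each agent must receive, so the number of identical agents is unrestricted. The W[1]-hardness proof for \EFO-\ICFD in~\cite{GZ} uses three agents of two types. Hence, unless $\mathsf{FPT}=\mathrm{W[1]}$, upper bounds on the numbers of agents and of types make the problem \FPT in $p$ exactly when they rule out gaps.

Our last result shows that the running time is tight and that the algorithm has no \EFX counterpart, under the usual assumptions.

\begin{restatable}{theorem}{ThHard}\label{th:Hard}
The following hold for two agents with identical additive valuations.
\begin{enumerate}
\item \EFX-\ICFD is W[1]-hard parameterized by $p$, even on trees with a vertex cover of size two.
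\item Unless ETH fails, \EFO-\ICFD has no algorithm with running time $2^{o(p)}|I|^{\Oh(1)}$.
\end{enumerate}
\end{restatable}

Gahlawat and Zehavi asked whether \EFO and \EFX differ in difficulty in their model. Theorems~\ref{th:FPT} and~\ref{th:Hard} show that they differ in parameterized complexity, unless $\mathsf{FPT}=\mathrm{W[1]}$.

\smallskip
\noindent\textbf{Brief Survey.}
The connected version of \EFO is due to Bil\`o et al.~\cite{Bilo}. Igarashi~\cite{Igarashi} proved that a path always has a complete \EFO allocation. It follows that every quota is \EFO-feasible on a graph with a Hamiltonian path, which is why Theorem~\ref{th:Gap} attaches leaves. Chen and Zwicker~\cite{CZ} and Bousquet et al.~\cite{Bousquet} study how the guarantee of a complete \EFO allocation varies with the number of agents. We instead fix the agents and their valuations and vary the number of allocated items. We know of no earlier treatment of this question for \EFO or \EFX.

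Deligkas et al.~\cite{Deligkas} analyzed the parameterized complexity of complete connected allocations, and Bousquet et al.~\cite{Bousquet} proved NP-hardness for \EFO with identical additive valuations. For \EF-\ICFD, Ajaykrishnan and Lokshtanov~\cite{AL} proved W[1]-hardness with unary valuations and gave a parameterized approximation scheme that relaxes the envy constraints. Our algorithms are exact.

Our shrinking step combines two known ideas. One is to pass bundles around a cycle, as in the algorithm of Lipton et al.~\cite{Lipton}. The other is the \emph{robust demand} of Caragiannis, Gravin and Huang~\cite{CGH}, which is the bundle that an agent likes best after one item is removed. They delete items from such bundles until an allocation becomes \EFX. Here the allocation is fair at the start and must be fair again after exactly one deletion.

\smallskip
\noindent\textbf{Motivation.}
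An allocator who keeps a reserve may have to enlarge it after an allocation has been agreed. In the cases of Theorems~\ref{th:EFX} and~\ref{th:EFO}, she can take items back one at a time, without splitting or merging bundles, and every intermediate allocation is fair. In these cases a single number, the largest feasible quota, describes all the quotas available to her.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $X-v=X\setminus\{v\}$ and $X+v=X\cup\{v\}$.

\smallskip
\noindent\textbf{Graph Theory.}
The item graph $G$ is finite, simple and connected, and has $m$ vertices. A set $X\subseteq V(G)$ is \emph{connected} if it is empty or $G[X]$ is connected. For a nonempty connected set $X$, let $\tau(X)=\{v\in X: X-v\text{ is connected}\}$. This set is nonempty. The other vertices of $X$ are its \emph{cut vertices}. A graph is \emph{chordal} if it has no hole. A vertex is \emph{simplicial} if its neighbors form a clique. Deleting a simplicial vertex from a connected set leaves a connected set.

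\begin{proposition}[\cite{Dirac}]\label{P:Dirac}
Every nonempty chordal graph has a simplicial vertex.
\end{proposition}

\noindent\textbf{Incomplete Connected Fair Division.}
The agents are $1,\dots,n$, where $n\leq m$. Agent $i$ has a \emph{monotone valuation} $u_i:2^{V(G)}\to\mathbb{R}_{\geq0}$, meaning that $u_i(\emptyset)=0$ and $u_i(X)\leq u_i(Y)$ whenever $X\subseteq Y$. It is \emph{additive} if $u_i(X)=\sum_{v\in X}u_i(v)$. Agents with equal valuations have the same \emph{type}. If all valuations are identical, we write $u$ for them.

An \emph{allocation} $\Pi=(\pi_1,\dots,\pi_n)$ consists of pairwise disjoint, nonempty, connected \emph{bundles}. Its \emph{size} is $\sum_i|\pi_i|$. Following~\cite{Bilo}, let
\[
u_i^-(X)=\min_{v\in\tau(X)}u_i(X-v).
\]
We call a vertex that attains this minimum a \emph{witness} of $i$ in $X$. The allocation is
\begin{itemize}
\item \EF if $u_i(\pi_i)\geq u_i(\pi_j)$ for all $i,j$;
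\item \EFO if $u_i(\pi_i)\geq u_i^-(\pi_j)$ for all $i,j$;
\item \EFX if $u_i(\pi_i)\geq u_i(\pi_j-v)$ for all $i,j$ and all $v\in\tau(\pi_j)$.
\end{itemize}
For additive valuations, these are the definitions of~\cite{GZ}. An instance $I$ of $\varphi$-\ICFD consists of $G$, additive valuations with nonnegative integer values, and a quota $p$ with $n\leq p\leq m$. It asks for a $\varphi$ allocation of size $p$. In all our constructions, valuations are additive and unspecified values are $0$.

\smallskip
\noindent\textbf{Parameterized Complexity.}
See~\cite{Cygan} for the classes \FPT and W[1] and for the Exponential Time Hypothesis (ETH). We use the following three results.

\begin{proposition}[\cite{NSS}]\label{P:hash}
For $c\leq m$, one can construct in time $2^{\Oh(c)}m^{\Oh(1)}$ a family of functions $[m]\to[c]$ such that, for each subset of $[m]$ of size at most $c$, some member of the family is injective on it.
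\end{proposition}

\begin{proposition}[\cite{ALW}]\label{P:ksum}
Given nonnegative integers $a_1,\dots,a_N,t$ in binary and $k\geq1$, deciding whether some $k$ of the $a_j$ sum to $t$ is W[1]-hard parameterized by $k$.
\end{proposition}

\begin{proposition}[\cite{JLL}]\label{P:partition}
Unless ETH fails, one cannot decide in time $2^{o(N)}|I|^{\Oh(1)}$ whether $N$ positive integers can be split into two parts of equal sum.
\end{proposition}

\subsection{Preliminary Observations}
A cut vertex can never be disregarded. Our constructions use this in the following form.

\begin{observation}\label{O:cut}
Let $\Pi$ be an \EFO allocation, and let $Y$ be a set of cut vertices of one of its bundles. Then $u_i(\pi_i)\geq u_i(Y)$ for every agent $i$.
\end{observation}
\begin{proof}
If the bundle is $\pi_j$, then $Y\subseteq\pi_j-v$ for every $v\in\tau(\pi_j)$.
\end{proof}

Both shrinking theorems rest on the next lemma.

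\begin{lemma}\label{L:rotate}
Let $\Pi$ be an allocation of size greater than $n$, and let $J=\{j:|\pi_j|\geq2\}$. For each $j\in J$, let $R_j$ be a nonempty subset of $\tau(\pi_j)$. For each agent $i$, put
\[
s_i=\max\{u_i(\pi_j-v): j\in J,\ v\in R_j\}.
\]
Then there are $Z\subseteq J$, $j^*\in Z$ and $v^*\in R_{j^*}$ with the following property. After $v^*$ is deleted from $\pi_{j^*}$, the agents of $Z$ can permute their bundles so that each $i\in Z$ has value at least $s_i$.
\end{lemma}
\begin{proof}
For $i\in J$, let $f(i)\in J$ be an index $j$ that attains $s_i$. Since $J$ is finite and nonempty, $f$ has a cycle $Z$, possibly a fixed point. Give $\pi_{f(i)}$ to each $i\in Z$. By monotonicity, it is worth at least $s_i$ to her. Now choose any $a\in Z$, let $j^*=f(a)$, and delete a vertex $v^*\in R_{j^*}$ with $u_a(\pi_{j^*}-v^*)=s_a$.
\end{proof}

\section{Shrinking Results}

\subsection{\EFX Allocations}
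For \EFX, we let every non-cut vertex compete for deletion.

\ThEFX*
\begin{proof}
Apply Lemma~\ref{L:rotate} with $R_j=\tau(\pi_j)$, and let $\Pi'$ be the resulting allocation. An agent $i\notin Z$ keeps her bundle, which is worth at least $s_i$ because $\Pi$ is \EFX. Thus $u_i(\pi'_i)\geq s_i$ for every agent $i$.

Consider a set $\pi'_j-v$ with $v\in\tau(\pi'_j)$. It is empty, or it is one of the sets in the definition of $s_i$, or it is a subset of $\pi_{j^*}-v^*$. In each case it is worth at most $s_i$ to agent $i$.
\end{proof}

\subsection{\EFO Allocations}
For \EFO there is a new danger: a deletion may turn the witness of another agent into a cut vertex.

\begin{definition}
Let $X$ be a connected set with $|X|\geq2$, and let $W\subseteq\tau(X)$. A vertex $v\in\tau(X)$ is \emph{$W$-safe} if $W-v\subseteq\tau(X-v)$.
\end{definition}

\begin{lemma}\label{L:safe}
Let $\Pi$ be an \EFO allocation of size greater than $n$. For each $j$ with $|\pi_j|\geq2$, let $W_j\subseteq\tau(\pi_j)$ contain a witness in $\pi_j$ of every agent $i\neq j$, and suppose that $\pi_j$ has a $W_j$-safe vertex $v_j$. Then $\Pi$ shrinks to an \EFO allocation.
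\end{lemma}
\begin{proof}
Apply Lemma~\ref{L:rotate} with $R_j=\{v_j\}$. Let $B=\pi_{j^*}-v^*$ be the one new bundle. Singleton bundles impose no constraint, since $u_i^-$ is zero on them.

An agent $i\in Z$ has value at least $s_i$. We have $s_i\geq u_i(\pi_j-v_j)\geq u_i^-(\pi_j)$ for all $j\in J$, and $s_i\geq u_i(B)\geq u_i^-(B)$. So all her constraints hold.

An agent $i\notin Z$ keeps her bundle, so only her constraint towards $B$ needs checking. Since $j^*\in Z$, we have $i\neq j^*$, and $W_{j^*}$ contains a witness $w$ of $i$. If $w=v^*$, then $u_i(B)=u_i^-(\pi_{j^*})\leq u_i(\pi_i)$. Otherwise $w\in\tau(B)$ because $v^*$ is safe, and
\[
u_i^-(B)\leq u_i(B-w)\leq u_i(\pi_{j^*}-w)\leq u_i(\pi_i).\qedhere
\]
\end{proof}

It remains to understand the bundles that have no safe vertex.

\begin{lemma}\label{L:structure}
Let $X$ be a connected set with $|X|\geq2$, and let $W\subseteq\tau(X)$. If $X$ has no $W$-safe vertex, then $|W|\geq2$ and $G[X]$ has an induced subgraph in $\F_{|W|+1}$.
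\end{lemma}
\begin{proof}
Write $H=G[X]$. If $W$ is empty, every vertex of $\tau(X)$ is safe. If $W=\{w\}$, then $w$ is safe. Hence $|W|\geq2$. A simplicial vertex of $H$ would be safe, so $H$ has none, and by Proposition~\ref{P:Dirac} it contains a hole. This settles the case $|W|\geq4$.

Now let $|W|\in\{2,3\}$. Call the components of $H-W$ \emph{parts}. Each part has at least two neighbors in $W$, since a unique neighbor would be a cut vertex of $X$. A part with exactly two neighbors is an \emph{ear}.

\medskip
\noindent\textit{Claim.} An ear $K$ with neighbors $x,y$ is an induced path. Its first vertex is the only one adjacent to $x$, and its last vertex is the only one adjacent to $y$.

\smallskip
To see this, let $P$ be a shortest path in $K$ from a neighbor of $x$ to a neighbor of $y$; it may be a single vertex. The path $P$ has the stated properties. If $K$ has vertices outside $P$, let $v$ be one at maximum distance from $P$ within $K$. Then $K-v$ is connected and has the same neighbors in $W$ as $K$. So deleting $v$ disconnects neither $H$ nor any $H-w$ with $w\in W$, and $v$ is safe. This contradiction proves the claim.

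\medskip
\noindent\textbf{Case 1:} $W=\{x,y\}$. All parts are ears. There are at least two, as otherwise $X-x-y$ is connected and $x$ is safe. An ear that consists of a single vertex $v$ is impossible. Indeed, another ear still joins $x$ to $y$, and every remaining ear is adjacent to both, so $v$ would be safe. Hence there are two ears with at least two vertices each. Together with $x$ and $y$, they induce a sail on at least six vertices whose apex $y$ has degree at most three.

\medskip
\noindent\textbf{Case 2:} $W=\{x,y,z\}$. Suppose that $x$ is adjacent to no ear. Then every part is adjacent to both $y$ and $z$. So $X-x-y$ and $X-x-z$ are connected, and $x$ is safe, a contradiction. By symmetry, every vertex of $W$ is adjacent to an ear. After renaming, there are an ear $K$ with neighbors $x,y$ and an ear $K'$ with neighbors $y,z$.

Let $P$ be a shortest path from $x$ to $z$ in the connected graph $H-y$. In that graph, $K$ is attached only to $x$ and $K'$ only to $z$. Hence $P$ avoids both ears, and $K,P,K'$ together form an induced path $q_1\dots q_r$ with $r\geq4$, starting in $K$. The vertex $y$ is adjacent to $q_1$ and $q_r$.

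If $|K|\geq2$, then $y$ is not adjacent to $q_2$, by the claim. If $|K|=1$, then $q_2=x$, and an edge $xy$ would make $q_1$ simplicial. So again $y$ is not adjacent to $q_2$. Likewise, it is not adjacent to $q_{r-1}$. We have found an induced sail on at least five vertices.
\end{proof}

The two lemmas yield the second shrinking theorem.

\ThEFO*
\begin{proof}
For each bundle $\pi_j$ with at least two vertices, form $W_j$ by choosing one witness for each agent other than $j$, so that $|W_j|\leq n-1$. If the valuations are identical, choose the same witness for everyone. In the first two cases of the theorem we have $|W_j|\leq1$, and Lemma~\ref{L:structure} gives a safe vertex.

For the third case, note that $\F_3\subseteq\F_4$. Moreover, every sail contains a hole, formed by the apex and the subpath from $q_1$ to the next neighbor of the apex. So $G$ has no induced subgraph in any of $\F_3,\dots,\F_n$, and Lemma~\ref{L:structure} again gives a safe vertex. In all cases, Lemma~\ref{L:safe} applies.
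\end{proof}

\section{Gaps for \EFO}
We first check that, in a member of $\F_n$, the witnesses of $n-1$ agents can block every deletion.

\begin{lemma}\label{L:rigid}
For $n\geq3$ and $F\in\F_n$, the set $V(F)$ has no cut vertex, and there is a set $W\subseteq V(F)$ with $|W|\leq n-1$ for which $V(F)$ has no $W$-safe vertex. For $n=3$, one can take $W=\{x,y\}$, where $y$ is the apex and $x=q_i$ for some $i$ with $3\leq i\leq r-2$.
\end{lemma}
\begin{proof}
Holes and sails have Hamiltonian cycles, and hence no cut vertices. For $n\geq5$, let $W$ be any four vertices of the hole. After a deletion, all remaining vertices except two are cut vertices, and one of these cut vertices lies in $W$.

Now let $F$ be a sail with apex $y$. For $n=4$, take $W=\{y,q_3,q_{r-2}\}$. For $n=3$, let $x=q_i$ be the third neighbor of $y$ if there is one, and let $x=q_3$ otherwise.

Deleting $y$ makes the other members of $W$ cut vertices. Deleting an inner vertex of the path makes $y$ a cut vertex. Finally, by symmetry, consider deleting $q_1$. Then $q_3$ is the only neighbor of $q_2$, which settles $n=4$. For $n=3$, the vertex $x$ separates $q_2,\dots,q_{i-1}$ from $y$.
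\end{proof}

\subsection{Three Agents}
\noindent\textbf{Construction.}
Let $F\in\F_3$, with $x$ and $y$ as in Lemma~\ref{L:rigid}. Obtain $G$ by adding two pendant paths $y\,a_1a_2$ and $y\,b_1b_2b_3$. The valuations are as follows.
\begin{itemize}
\item Agents 1 and 2 value $x$ at $10$, $y$ at $2$, and each of $a_1,a_2,b_1$ at $1$.
\item Agent 3 values $y$ at $10$, $x$ at $3$, and each of $b_1,b_2,b_3$ at $1$.
\end{itemize}
The components of $G-y$ are $Q=\{q_1,\dots,q_r\}$, $L_a=\{a_1,a_2\}$ and $L_b=\{b_1,b_2,b_3\}$.

\begin{lemma}\label{L:three}
In this construction, $m$ is \EFO-feasible and $m-1$ is not.
\end{lemma}
\begin{proof}
The allocation $(V(F),L_a,L_b)$ is \EFO. Only the first bundle is envied, agent 2 may disregard $x$, and agent 3 may disregard $y$.

Suppose that some \EFO allocation omits exactly one vertex. One of agents 1 and 2 does not own $x$, and so has value at most $5$. By Observation~\ref{O:cut}, $x$ is not a cut vertex of any bundle.

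\smallskip
\noindent\textbf{Case 1:} $y$ is a cut vertex of a bundle $B$. Agent 3 needs value $10$, so she owns $B$. Agents 1 and 2 each need value $2$, and each of their bundles lies in one component of $G-y$. As $L_b$ is worth only $1$ to them, all allocated vertices of $L_b$ belong to $B$. Thus $b_1,b_2\in B$, and $b_1$ is a second cut vertex of $B$. Now agents 1 and 2 each need value $3$. But one of them lacks $x$ and has value at most $2$, a contradiction.

\smallskip
\noindent\textbf{Case 2:} $y$ is not a cut vertex of any bundle. Then each bundle meets at most one component of $G-y$. Each component has at least two vertices and so meets some bundle. Hence each of the three components meets exactly one bundle.

The bundle $B$ that meets $Q$ lies in $V(F)$ and misses at most one vertex of $Q$. If $y\notin B$, then $B$ is a subpath that contains $q_2,\dots,q_{r-1}$, so $x$ is a cut vertex of $B$. If $y\in B$ and $B\neq V(F)$, then $x$ or $y$ is a cut vertex of $B$ by Lemma~\ref{L:rigid}. Both are impossible, so $B=V(F)$.

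Consequently, agents 1 and 2 need value $2$, and agent 3 needs value $3$. The bundle inside $L_b$ can only belong to agent 3, who needs all of $L_b$. The owner of the bundle inside $L_a$ needs all of $L_a$. So no vertex is omitted, a contradiction.
\end{proof}

\subsection{Four or More Agents}
\noindent\textbf{Construction.}
Let $n\geq4$, $F\in\F_n$ and $s=|V(F)|\geq4$. List the set $W$ of Lemma~\ref{L:rigid} as $w_1,\dots,w_{n-1}$, with repetitions if needed. Obtain $G$ by attaching a new vertex $g$ to one vertex of $F$, and adding a pendant path $g\,a_ib_i$ for each $i\in[n-1]$. The valuations are as follows.
\begin{itemize}
\item Agent $n$ values each vertex of $F$ at $1$.
\item Each agent $i<n$ values $w_i$ at $2s$, every other vertex of $F$ at $1$, and $b_i$ at $1$.
\item In addition, $u_1(g)=s-2$, and $u_i(a_i)=s-2$ for $2\leq i<n$.
\item Finally, $u_2(g)=u_3(g)=4s$.
\end{itemize}

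\begin{lemma}\label{L:four}
In this construction, $m$ is \EFO-feasible and $m-1$ is not.
\end{lemma}
\begin{proof}
Give $V(F)$ to agent $n$, the path $\{g,a_1,b_1\}$ to agent 1, and $\{a_i,b_i\}$ to each other agent $i$. Each agent $i<n$ has value $s-1=u_i(V(F)-w_i)$. The only other envy is that of agents 2 and 3 towards agent 1, and they may disregard $g$. So this allocation is \EFO.

Suppose that some \EFO allocation omits exactly one vertex. One of agents 2 and 3 lacks $g$ and has value at most $4s-2$. By Observation~\ref{O:cut}, $g$ is not a cut vertex of any bundle, so each bundle meets at most one component of $G-g$. There are $n$ components, each with at least two vertices. Hence each meets exactly one bundle.

The bundle $B$ that meets $F$ contains at least $s-1$ vertices of $F$, so every agent needs value at least $s-2\geq2$. Therefore agent $n$ owns $B$, and agent 1 owns $g$. It follows that $B\subseteq V(F)$ and that each agent $i<n$ has value at most $s-1$.

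If $B\neq V(F)$, then some $w_i$ is a cut vertex of $B$ by Lemma~\ref{L:rigid}. Agent $i$ would then need value $2s$, which she does not have. So $B=V(F)$, and each agent $i<n$ needs value $s-1$. For $i\geq2$, this requires both $a_i$ and $b_i$. For agent 1 it requires $g$ and $b_1$, and hence also $a_1$. So no vertex is omitted, a contradiction.
\end{proof}

Both constructions have more than $n+1$ vertices. Thus Lemmas~\ref{L:three} and~\ref{L:four} prove the following.

\ThGap*

\subsection{Arbitrary Sets of Feasible Quotas}
We encode the desired set as the set of cardinalities of the solutions to a subset-sum equation.

\begin{lemma}\label{L:numbers}
For every finite set $S'$ of positive integers, there are positive integers $a_1,\dots,a_N,t$ such that $\{|J|: J\subseteq[N],\ \sum_{j\in J}a_j=t\}=S'$.
\end{lemma}
\begin{proof}
Choose pairwise disjoint sets $P_s$, for $s\in S'$, where $P_s$ consists of $s-1$ distinct powers of two. Let $\sigma$ be the sum of all these powers, and let $t=3\sigma+1$. Our numbers are these powers, together with one \emph{large} number $t-\sum_{a\in P_s}a$ for each $s\in S'$.

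Each large number exceeds $t/2$, and $\sigma<t$. So a solution uses exactly one large number, say the one for $s$. By uniqueness of binary expansions, its remaining numbers are exactly those of $P_s$. Conversely, each such choice is a solution of cardinality $s$.
\end{proof}

\noindent\textbf{Construction.}
Let $H$, $h$ and $S$ be as in Theorem~\ref{th:Any}. Let $C$ be the vertex set of a hole of $H$, and let $\ell=|C|$. Apply Lemma~\ref{L:numbers} to $S'=\{s-(h+\ell+3):s\in S\}$. Put $a_0=1+t+\sum_{j\in[N]}a_j$ and $M=2a_0$.

Attach a new vertex $g$ to one vertex of $H$. Then attach to $g$ the \emph{new leaves} $v_0,\dots,v_N$, $e$, and $e_c$ for each $c\in C$. There are $h+3$ agents.
\begin{itemize}
\item Two \emph{main agents} value each vertex of $C$ at $M$, each $v_j$ at $a_j$, and $g$ at $(\ell-1)M-a_0-t$.
\item For each $z\in V(H)\setminus C$, a \emph{keeper} values $z$ and $g$ at $1$ each.
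\item For each $c\in C$, a \emph{guard} values $c$ at $2$, and $e_c$ and $g$ at $1$ each.
\item An \emph{auditor} values each $v_j$ at $a_j$, $g$ at $M$, and $e$ at $M+t$.
\end{itemize}
As in the \EFO reduction of~\cite{GZ}, one agent will bound a sum of leaf values from below, and another will bound it from above.

\ThAny*
\begin{proof}
Suppose that $J\subseteq[N]$ satisfies $\sum_{j\in J}a_j=t$. Give $C$ to one main agent and $X=\{g,v_0\}\cup\{v_j:j\in J\}$ to the other. Give each keeper her vertex $z$, each guard her leaf $e_c$, and the auditor $e$. The size is $h+\ell+3+|J|$.

Only $C$ and $X$ impose constraints. The main agents value $X$ at $(\ell-1)M$, which is their value for $C$ less one vertex. Keepers and guards value $X$ at $1$, and a guard may disregard her vertex of $C$. The auditor values $X-v_0$ at $M+t$. So the allocation is \EFO, and every member of $S$ is feasible.

Conversely, consider an \EFO allocation of size greater than $2h+4$. More than $h+3$ new leaves are allocated, so some bundle $X$ contains two of them. Then $g$ is a cut vertex of $X$, and every agent $i$ needs value at least $u_i(g)$. Every other bundle is a single new leaf or a subset of $V(H)$.

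A main agent values $g$ at more than $(\ell-2)M$. So she owns $X$, or she owns at least $\ell-1$ vertices of $C$. Since $2(\ell-1)>\ell$, one main agent owns $X$, and the other owns a set $B\subseteq V(H)$ with $|B\cap C|\geq\ell-1$. Each keeper must own her vertex $z$, so $B\subseteq C$. If $B\neq C$, then $B$ induces a path with a cut vertex $c$, whose guard needs value $2$ and has at most $1$. Hence $B=C$. It follows that each guard owns her leaf $e_c$. The auditor needs value $M$, so she owns $e$. Thus $X$ consists of $g$ and some of the leaves $v_j$.

Because of the bundle $C$, the owner of $X$ needs value $(\ell-1)M$. So the leaves of $X$ have total value at least $a_0+t$. This forces $v_0\in X$ and $\sum_{j\in J}a_j\geq t$, where $J=\{j\in[N]:v_j\in X\}$. The auditor's witness in $X$ is $v_0$, so her constraint reads $M+t\geq M+\sum_{j\in J}a_j$. Therefore $\sum_{j\in J}a_j=t$, and the size $h+\ell+3+|J|$ belongs to $S$.
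\end{proof}

\begin{remark}\label{R:EF}
For \EF, no hole is needed. Place the numbers of Lemma~\ref{L:numbers} on the star of~\cite{GZ}, whose center has value $L=1+\sum_{j\in[N]}a_j$ and whose leaves have values $a_1,\dots,a_N,L+t$. Take two identical agents and $p\geq3$. One bundle contains the center, and the other is a single leaf of the same value, which must be $L+t$. So $p$ is \EF-feasible exactly when $p-2\in S'$.
\end{remark}

\section{Color Coding for \EFO-\ICFD}
An \EFO bundle must be valuable enough for its owner, yet cheap enough for the others once an item is disregarded. We first show that, in the cases of Theorem~\ref{th:FPT}, these demands can be placed on two different sets.

\begin{definition}
A \emph{certificate} consists of pairwise disjoint connected sets $B_1,\dots,B_n$ and connected, possibly empty, sets $C_i\subsetneq B_i$, such that $u_i(B_i)\geq u_i(C_j)$ for all $i\neq j$. Its \emph{order} is $\sum_i(|C_i|+1)$.
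\end{definition}

The sets $B_i$ may be arbitrarily large, since the order counts only the sets $C_i$.

\begin{lemma}\label{L:certificate}
Suppose that $n=2$ or that the valuations are identical. Then $p$ is \EFO-feasible if and only if there is a certificate of order $p$.
\end{lemma}
\begin{proof}
Given an \EFO allocation of size $p$, let $B_j=\pi_j$ and $C_j=\pi_j-w_j$, where $w_j$ is a common witness of the agents other than $j$. This is a certificate of order $p$.

Conversely, take a certificate of order $p$. By Theorem~\ref{th:EFO}, it suffices to find an \EFO allocation of size \emph{at least} $p$. For each $i$, fix a chain of connected sets from $C_i$ to $B_i$ that adds one vertex at a time.

Suppose that the valuations are identical, and let $\lambda=\max_j u(C_j)$. Then $u(B_i)\geq\lambda$ for all $i$. Let $\pi_i$ be the first set after $C_i$ in the $i$th chain whose value is at least $\lambda$. Its predecessor has value at most $\lambda$. So $u^-(\pi_j)\leq\lambda\leq u(\pi_i)$ for all $i,j$, and the size is at least $p$.

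Suppose now that $n=2$, and let $D_i$ be the set that follows $C_i$ in its chain. If $u_1(D_1)\geq u_1(C_2)$ and $u_2(D_2)\geq u_2(C_1)$, then $(D_1,D_2)$ is \EFO. Otherwise, by symmetry, assume that $u_1(D_1)<u_1(C_2)$. Let $D$ be the first set in the first chain with $u_1(D)\geq u_1(C_2)$. Then $D\supseteq D_1$, and
\[
u_1^-(D)<u_1(C_2)\leq u_1(D_2),\qquad u_1^-(D_2)\leq u_1(C_2)\leq u_1(D).
\]
So the constraint of agent 1 holds whichever of $D$ and $D_2$ she receives. Let agent 2 choose the one she prefers. The result is an \EFO allocation of size at least $p$.
\end{proof}

We search for a certificate by color coding~\cite{AYZ}. Let $\chi$ color $V(G)$ with $c$ colors. For a set $S$ of colors, a vertex set is \emph{$S$-colorful} if $\chi$ maps it bijectively onto $S$. For a vertex $v$ with $\chi(v)\in S$, define two sets.
\begin{itemize}
\item $K(v,S)$ is the component that contains $v$ in the subgraph induced by the vertices with colors in $S$.
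\item The \emph{core} $C_i(v,S)$ is a set $C$ of minimum $u_i$-value such that $v\notin C$, both $C$ and $C+v$ are connected, and $C+v$ is $S$-colorful. It may not exist. If it does, then $C_i(v,S)\subsetneq K(v,S)$.
\end{itemize}

\begin{lemma}\label{L:cores}
For an additive valuation $u_i$, all cores can be computed in time $3^c|I|^{\Oh(1)}$.
\end{lemma}
\begin{proof}
We use the usual dynamic program for colorful connected sets; see also~\cite{GZ,AL}. Let $D[v,S]$ be the minimum value of a connected $S$-colorful set that contains $v$, or $\infty$ if there is none. Then $D[v,\{\chi(v)\}]=u_i(v)$. For $|S|\geq2$, cutting a spanning tree at an edge incident to $v$ gives
\[
D[v,S]=\min\{D[v,S']+D[v',S\setminus S'] : vv'\in E(G),\ \emptyset\neq S'\subsetneq S\}.
\]
The core is empty if $|S|=1$. Otherwise it is a set that attains the minimum of $D[v',S-\chi(v)]$ over the neighbors $v'$ of $v$.
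\end{proof}

\begin{lemma}\label{L:two}
For two agents, \EFO-\ICFD can be solved in time $2^{\Oh(p)}|I|^{\Oh(1)}$.
\end{lemma}
\begin{proof}
Try every coloring given by Proposition~\ref{P:hash} with $c=p$, every partition of the colors into nonempty sets $S_1,S_2$, and all vertices $v_1,v_2$ with $\chi(v_j)\in S_j$. Accept if the sets
\[
B_1=K(v_1,S_1),\quad C_1=C_2(v_1,S_1),\qquad B_2=K(v_2,S_2),\quad C_2=C_1(v_2,S_2)
\]
exist and form a certificate. Its order is $|S_1|+|S_2|=p$, so acceptance is correct by Lemma~\ref{L:certificate}.

Suppose that $(\pi_1,\pi_2)$ is an \EFO allocation of size $p$. Some coloring is injective on $\pi_1\cup\pi_2$. Let $S_j=\chi(\pi_j)$, and let $v_j$ be a witness in $\pi_j$ of the other agent. Then both cores exist, and
\[
u_1(B_1)\geq u_1(\pi_1)\geq u_1(\pi_2-v_2)\geq u_1(C_2).
\]
The same holds with the agents exchanged, so the algorithm accepts.
\end{proof}

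With many identical agents, we color-code only the bundles that have at least two vertices. We must then leave enough valuable vertices for the remaining agents.

\begin{lemma}\label{L:identical}
For identical valuations, \EFO-\ICFD can be solved in time $2^{\Oh(p-n)}|I|^{\Oh(1)}$.
\end{lemma}
\begin{proof}
Let $k=p-n$. If $k=0$, any $n$ singletons form a solution, so assume that $k\geq1$.

\smallskip
\noindent\textit{Algorithm.}
Try each of the at most $m+1$ sets of the form $Z=\{v:u(v)\geq\mu\}$ with $\mu\in\mathbb{R}$. Try each function $f$ given by Proposition~\ref{P:hash} with $c=\min(2k,m)$. Color $v$ by $(f(v),1)$ if $v\in Z$, and by $(f(v),0)$ otherwise. There are at most $4k$ colors. Call the colors of the first kind \emph{heavy}, and let $\eta(S)$ be the number of heavy colors in a set $S$.

Each pair $(v,S)$ with $|S|\geq2$ whose core $C$ exists gives a \emph{candidate} $(C,B)$ for $S$, where
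\[
B=\begin{cases}K(v,S)&\text{if }\eta(S)=0,\\ C+v&\text{if }\eta(S)>0.\end{cases}
\]
In both cases $C\subsetneq B$, all colors of $B$ lie in $S$, and $|B\cap Z|=\eta(S)$.

Try each number $\lambda$ that equals $u(C)$ for some candidate and satisfies $\lambda\leq u(z)$ for all $z\in Z$. Call $S$ \emph{good} if it has a candidate with $u(C)\leq\lambda\leq u(B)$. Accept if, for some $r\leq n$, there are $r$ pairwise disjoint good sets whose union $T$ satisfies
\begin{equation}\label{E:accept}
|T|=k+r\qquad\text{and}\qquad |Z|-\eta(T)\geq n-r.
\end{equation}
Dynamic programming over the pairs $(T,r)$ tests this in time $3^{4k}|I|^{\Oh(1)}$. For each coloring there are at most $2^{4k}m$ candidates, so the total running time is as claimed.

\smallskip
\noindent\textit{Soundness.}
Suppose that the algorithm accepts. For each of the $r$ good sets, take a candidate that makes it good. Their sets $B$ are disjoint and together contain $\eta(T)$ vertices of $Z$. By~\eqref{E:accept}, we can add $n-r$ pairs $(\emptyset,\{z\})$ with distinct unused vertices $z\in Z$. Now every set $C$ has value at most $\lambda$, and every set $B$ has value at least $\lambda$. This is a certificate of order $|T|+n-r=p$, and Lemma~\ref{L:certificate} applies.

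\smallskip
\noindent\textit{Completeness.}
Let $\Pi$ be an \EFO allocation of size $p$. Let $\mu=\min_i u(\pi_i)$ and $Z=\{v:u(v)\geq\mu\}$. Say that $\pi_1,\dots,\pi_r$ are the bundles with at least two vertices. Then $1\leq r\leq k$, and these bundles have $k+r\leq\min(2k,m)$ vertices in total. So some $f$ is injective on their union.

For $j\in[r]$, let $S_j$ be the color set of $\pi_j$, and let $v_j$ be a witness in $\pi_j$. The candidate $(C_j,B_j)$ given by $(v_j,S_j)$ exists, and $u(C_j)\leq u(\pi_j-v_j)\leq\mu$. Also $u(B_j)\geq\mu$, because $B_j$ contains either $\pi_j$ or a vertex of $Z$. Thus $\lambda=\max_{j\in[r]}u(C_j)$ is tried, and it makes $S_1,\dots,S_r$ good. The $n-r$ singleton bundles are vertices of $Z$ outside $\pi_1\cup\dots\cup\pi_r$, so~\eqref{E:accept} holds.
\end{proof}

For two agents, $p=(p-n)+2$. Hence Lemmas~\ref{L:two} and~\ref{L:identical} give the following.

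\ThFPT*

\section{Hardness Results}
Both reductions use leaves of value zero to force two bundles to have equal value.

\medskip
\noindent\textbf{Construction.}
Let $a_1,\dots,a_N,t,k$ be as in Proposition~\ref{P:ksum}. Put $M=1+t+\sum_ja_j$ and $L=2M$. The tree has two adjacent centers $x$ and $y$, with $u(x)=L$ and $u(y)=L+kM+t$. Attach leaves $v_1,\dots,v_N$ to $x$, with $u(v_j)=M+a_j$. Attach two further leaves of value $0$ to each center. There are two agents with valuation $u$, and $p=k+6$.

\begin{lemma}\label{L:EFXhard}
The quota $p$ is \EFX-feasible if and only if some $k$ of the $a_j$ sum to $t$.
\end{lemma}
\begin{proof}
Given $k$ such numbers, give each agent one center with its two zero leaves, and add the corresponding leaves $v_j$ to the bundle of $x$. The two bundles have equal value and total size $p$.

Conversely, take an \EFX allocation of size $p\geq7$; it is also \EFO. Some bundle has at least four vertices, and so has a center as a cut vertex. By Observation~\ref{O:cut}, both agents have value at least $L$. Every leaf is worth less than $L$, so one bundle $X$ contains $x$ and the other bundle $Y$ contains $y$.

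We have $u(Y)=L+kM+t$ and $|Y|\leq3$. Hence $|X|\geq4$, and $x$ is a cut vertex of $X$. Let $J=\{j:v_j\in X\}$. The constraint of the owner of $Y$ gives $L+(|J|-1)M\leq L+kM+t$, so $|J|\leq k+1$. Therefore at least three zero leaves are allocated, and each bundle contains one. Now \EFX forces $u(X)=u(Y)$, that is,
\[
|J|M+\sum_{j\in J}a_j=kM+t.
\]
Both $t$ and the sum on the left are smaller than $M$. So $|J|=k$ and $\sum_{j\in J}a_j=t$.
\end{proof}

\ThHard*
\begin{proof}
The first statement follows from Proposition~\ref{P:ksum} and Lemma~\ref{L:EFXhard}, as $\{x,y\}$ is a vertex cover.

For the second, take positive integers $a_1,\dots,a_N$ with $N\geq2$. Form a clique on $N$ vertices with these values, attach two leaves of value $0$ to each clique vertex, and let $p=m=3N$.

In an \EFO allocation of size $m$, no bundle is a single leaf, because the other bundle would have a cut vertex of positive value. So every leaf lies in the bundle of its neighbor. In any allocation of this form, the non-cut vertices of the bundles are exactly the zero leaves. Such an allocation is therefore \EFO if and only if its two bundles have equal value. Thus $p$ is \EFO-feasible if and only if the numbers split into two parts of equal sum. Since $p=3N$, Proposition~\ref{P:partition} gives the bound.
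\end{proof}

\section{Conclusion}
We studied how fair connected allocations depend on the number of items allocated. An \EFX allocation can always give up an item, until only singletons remain. For \EFO, the obstacle is a bundle in which every deletion destroys a witness, and we identified the subgraphs responsible for each number of agents. The algorithmic comparison goes the other way: for two agents or identical valuations, \EFO-\ICFD is \FPT in $p$, whereas \EFX-\ICFD is W[1]-hard.

Two questions remain. Theorem~\ref{th:Any}, applied to a four-cycle, realizes every finite set of quotas above $12$ with seven agents, and it would be interesting to know which sets can occur with three. Also, our shrinking step relies on the items being goods, and we have not determined what survives for chores or for mixtures of goods and chores.

\end{document}
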